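\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\COD}{C_{\mathrm{OD}}}

\title{The Price of Distrusting Browsing Depth in Ranking Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carousel reports which items reached the screen, but not which of them the user looked at. Yasuda, Nakamura, and Nguyen treat these two events as equal and approach the optimal regret $\COD\log T$ of the resulting ranking bandit. We determine how far this guarantee extends when the events may differ. A learner within any constant factor of $\COD$ can suffer nearly linear regret if the last item is overlooked with arbitrarily small probability. Protection has an exact price, which is paid even when the reported depth is accurate. If users read in order but may stop early, the optimal coefficient is $\COD+S_{L-1}$, where $S_j$ is an explicit cost of swapping positions $j$ and $j+1$. If users may skip items, it is $\COD+S_1+\dots+S_{L-1}$. These are two points of a complete trade-off between the coefficient and the regret exponents under inattention, for which we prove a lower bound and give a matching algorithm. For users who read in order, we also show that discarding an accurate but untrusted depth costs at most a factor $1/(1-\theta_{L-1})$, where $\theta_{L-1}$ is the $(L-1)$th largest click probability. This factor is sharp.
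\end{abstract}

\section{Introduction}

A recommender that learns from clicks must decide what a missing click means. Scroll logs help, because an item that never reached the screen cannot have been rejected. Yasuda, Nakamura, and Nguyen~\cite{YNN} build on this observation. In their model, the learner ranks $L$ of $K$ items with click probabilities $\theta_1>\dots>\theta_K$, observes the browsing depth, and counts every displayed item as examined. Their algorithm OD-DMED-L comes within a factor $1+\alpha$, for any $\alpha>0$, of the optimal coefficient of $\log T$,
\begin{equation}\label{eq:COD}
\COD:=\sum_{i=L+1}^K\frac{\theta_L-\theta_i}{d(\theta_i,\theta_L)},
\end{equation}
where $d$ is the Bernoulli Kullback--Leibler divergence.

A displayed item need not be examined, however. The last tile of a carousel, for example, may slide into view after the user has lost interest. This raises two questions about the reach of their result. Can $\COD$ be kept by a learner that also works when the log overstates attention? And how much can the depth signal gain over clicks alone?

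Both answers involve the quantities
\begin{equation}\label{eq:S}
S_j:=\frac{(P_j-P_{j+1})(\theta_j-\theta_{j+1})}
{P_j\,d(\theta_{j+1},\theta_j)+P_{j+1}\,d(\theta_j,\theta_{j+1})},
\qquad j=1,\dots,L-1,
\end{equation}
where $P_j$ is the probability that position $j$ is examined. The numerator is the regret of swapping items $j$ and $j+1$ for one round. The denominator is the information that this swap provides. Table~\ref{tab:main} lists the main cases.

\begin{table}[ht]
\caption{Optimal coefficient of $\log T$ on the instances of~\cite{YNN}, where the depth is accurate.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
The learner must be consistent when users & Coefficient & Reference\\
\midrule
examine every displayed item & $\COD$ & \cite{Vahabi,YNN}\\
read in order but may stop early & $\COD+S_{L-1}$ & this paper\\
may skip displayed items & $\COD+S_1+\dots+S_{L-1}$ & this paper\\
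\bottomrule
\end{tabular}
\end{table}

We prove the following results.
\begin{itemize}
\item A learner with regret exponent $\beta_j$ for users who may skip items after position $j$ has coefficient at least $\COD+\sum_j(1-\beta_j)S_j$ on accurate logs (Theorem~\ref{thm:lower}). In particular, no constant multiple of $\COD$ is compatible with any exponent below one (Corollary~\ref{cor:fragile}).
\item An explicit anytime algorithm attains every point of this trade-off exactly. As a special case, it attains $\COD$ without the factor $1+\alpha$ (Theorem~\ref{thm:upper}).
\item For users who read in order, clicks alone give coefficient at most $(\COD+S_{L-1})/(1-\theta_{L-1})$, with no knowledge of the depth distribution. The factor cannot be reduced (Theorem~\ref{thm:value}).
\item For the position-based model with unknown bias, we obtain a closed form for the optimal coefficient up to a factor $1/(1-\theta_1)$ (Corollary~\ref{cor:pbm}).
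\end{itemize}

\subsection*{Related Work}

Vahabi et al.~\cite{Vahabi} had earlier studied the accurate-depth model under the name random semi-bandit feedback, and they proved the lower bound~\eqref{eq:COD}. Like~\cite{YNN}, they assume that the learner knows which items were examined. Empirical work on carousels measures examination by eye tracking~\cite{deLeon}.

In the position-based model (PBM), positions are examined independently and examination is hidden. Lagr\'ee et al.~\cite{Lagree} treat known biases. A factor of at most $1/(1-\theta_L)$ between hidden and observed examination can be read off their formula. Komiyama et al.~\cite{Komiyama} treat unknown biases. They express the optimal coefficient as a program of Graves--Lai type~\cite{GravesLai} with infinitely many constraints, and their algorithm requires non-convex optimization. We take from them the idea of changing biases and attractiveness while keeping their products fixed. Our new step is an inequality, valid for every ranking, which shows that the costs of excluding these alternatives add up (Lemma~\ref{lem:key}).

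Our algorithm explores adjacent swaps and last-slot replacements of a leading ranking. GRAB~\cite{GRAB} and UniRank~\cite{UniRank} use this neighborhood to obtain logarithmic regret, without optimal coefficients. Our exploration test follows DMED~\cite{DMED}. The use of a later click to certify earlier examination is familiar from dependent click models~\cite{DCM}. For ordinary bandits, Salomon et al.~\cite{Salomon} showed that allowing regret $T^{\beta}$ multiplies the classical lower bound by $1-\beta$.

\section{Problem Setting}

Let $2\le L<K$ and write $[n]=\{1,\dots,n\}$. In each round, the learner presents a ranking $a=(a_1,\dots,a_L)$ of distinct items from $[K]$. A pair $(V,E)$ is then drawn from a law $Q$, independently of the past and of $a$. Here $V\in[L]$ is the \emph{browsing depth} and $E$ is the \emph{examined set}, with
\[
1\in E\subseteq[V].
\]
Given $(V,E)$, the clicks $X_1,\dots,X_L$ are independent Bernoulli variables with means $\one\{j\in E\}\theta_{a_j}$. The learner observes $V$ and $X$, but not $E$.

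An \emph{instance} is a pair $\nu=(\theta,Q)$ in which $\theta\in(0,1)^K$ has distinct entries and $P_j:=Q(j\in E)$ satisfies $1=P_1\ge\dots\ge P_L>0$. Both $\theta$ and $Q$ are unknown. We set $P_{L+1}=0$. When analyzing an instance, we number its items so that $\theta_1>\dots>\theta_K$. Then $a^*=(1,\dots,L)$ is optimal, and
\[
\Delta_a:=\sum_{j=1}^LP_j(\theta_j-\theta_{a_j}),\qquad
\Reg(T):=\sum_{t=1}^T\Delta_{a(t)},
\]
where $a(t)$ is the ranking of round $t$.

An instance is \emph{accurate} if $E=[V]$ almost surely. This is the model of~\cite{YNN}, and we denote it by $\M_L$. For $m<L$, let $\M_m$ consist of the instances in which none of the first $m$ positions is skipped: almost surely,
\[
p\in E\quad\Longrightarrow\quad[\min\{p,m\}]\subseteq E.
\]
Thus $\M_L\subset\M_{L-1}\subset\dots\subset\M_1$. In $\M_{L-1}$ the examined set is a prefix, and $\M_1$ contains all instances. Click-only feedback is the case $V\equiv L$. The PBM is the subcase in which the events $\{j\in E\}$ are independent.

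\begin{definition}
Let $1\ge\beta_1\ge\dots\ge\beta_L=0$. A learner is \emph{$\beta$-consistent} if $\E_\nu[\Reg(T)]=O(T^{\beta_m+\epsilon})$ for every $m\in[L]$, $\nu\in\M_m$, and $\epsilon>0$.
\end{definition}

The value $\beta_m=1$ imposes no condition. The rows of Table~\ref{tab:main} correspond to $\beta=(1,\dots,1,0)$, $(1,\dots,1,0,0)$, and $(0,\dots,0)$. Constants hidden in $O(\cdot)$ may depend on the instance. Define
\[
C_\beta(\nu):=\COD+\sum_{j=1}^{L-1}(1-\beta_j)S_j .
\]

We also use the Poisson divergence $h(p,q):=p\log(p/q)-p+q$, with $h(0,q)=q$ and $h(p,0)=\infty$ for $p>0$. For $p,q\in(0,1)$,
\begin{equation}\label{eq:integral}
d(p,q)=\int_p^q\frac{z-p}{z(1-z)}\,dz,\qquad
h(p,q)=\int_p^q\frac{z-p}{z}\,dz\ \ge\ (1-\max\{p,q\})\,d(p,q).
\end{equation}
Let $\overline C_\beta(\nu)$ be $C_\beta(\nu)$ with $h$ in place of $d$ in \eqref{eq:COD} and \eqref{eq:S}.

\section{Proposed Method}

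Untrusted-Depth DMED (UD-DMED, Algorithm~\ref{alg}) runs in phases. In each phase, it presents a leading ranking $b$ and tests those neighbors of $b$ that it cannot yet reject.

\subsection{Challenges and Evidence}

A \emph{challenge} to $b$ is a triple $(b,j,a)$ of one of two kinds. Either $j<L$ and $a$ is $b$ with positions $j$ and $j+1$ swapped, or $j=L$ and $a=(b_1,\dots,b_{L-1},i)$ for an item $i$ outside $b$. Each ranking has $K-1$ challenges. For a challenge at position $j$, we reduce the feedback to
\[
Y_j:=\begin{cases}
1&\text{if }V=j,\ X_j=1,\\
2&\text{if }V>j,\ (X_j,X_{j+1})=(1,0),\\
3&\text{if }V=j,\ X_j=0,\\
4&\text{if }V>j,\ (X_j,X_{j+1})=(0,1),\\
5&\text{otherwise.}
\end{cases}
\]
If $a_j$ is less attractive than $b_j$, then, for every $Q$, passing from $b$ to $a$ can only lower the probabilities of outcomes 1 and 2 and raise those of 3 and 4. The algorithm counts only evidence in these directions. For probability vectors $r,s$ on $[5]$, put
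\[
G(r,s):=\sum_{k=1}^2h(r_k,s_k)\one\{r_k<s_k\}+\sum_{k=3}^4h(r_k,s_k)\one\{r_k>s_k\}.
\]

Some comparisons need no swap. Define
\[
W_j:=(X_j-X_{j+1})X_L\quad(j\le L-2),\qquad
W_{L-1}:=(X_{L-1}-X_L)\one\{V=L\},\qquad W_L:=0,
\]
and let $w_{b,j}$ be the mean of $W_j$ under $b$. If $\nu\in\M_m$ and $j<m$, the second factor of $W_j$ certifies that positions $j$ and $j+1$ were both examined. Hence
\begin{equation}\label{eq:free}
w_{b,j}=(\theta_{b_j}-\theta_{b_{j+1}})\cdot
\begin{cases}P_L\theta_{b_L}&(j\le L-2),\\ P_L&(j=L-1).\end{cases}
\end{equation}
For users who read in order, a later click can thus certify every adjacent pair except the last. This is why a single swap term remains in the second row of Table~\ref{tab:main}.

\subsection{Untrusted-Depth DMED}

A \emph{sweep} presents $K$ fixed rankings, one beginning with each item, and records the click at the first position. A \emph{test} of $(b,j,a)$ presents $a$ once and records $Y_j$ for that challenge. Let $f(n):=\log n+2\log\log(n+2)$.

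\begin{algorithm}[ht]
\caption{UD-DMED}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $1\ge\beta_1\ge\dots\ge\beta_L=0$
\STATE Perform a sweep
\FOR{phase $n=1,2,\dots$}
 \STATE $b\gets$ the $L$ items with the most recorded sweep clicks, in decreasing order (ties by index)
 \STATE Present $b$\label{line:lead}
 \FOR{each challenge $(b,j,a)$}
  \STATE $\hat\sigma,\hat w\gets$ empirical law of $Y_j$ and mean of $W_j$ over all presentations of $b$ in Line~\ref{line:lead}
  \STATE $N,\hat\rho\gets$ number of earlier tests of $(b,j,a)$ and the empirical law of $Y_j$ in them
  \STATE $\tau\gets(1-\beta_j)f(n)$ if $\hat w>0$, and $\tau\gets f(n)$ otherwise
  \IF{$N\ge1$ and $\hat\rho_1+\hat\rho_2\ge\hat\sigma_1+\hat\sigma_2$}
   \STATE Raise an alarm and test $(b,j,a)$
  \ELSIF{$N=0$ or $N\,G(\hat\rho,\hat\sigma)<\tau$}
   \STATE Test $(b,j,a)$
  \ENDIF
 \ENDFOR
 \STATE If an alarm was raised in this phase, perform one sweep
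\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Asymptotic Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\nu\in\M_m$ with $\beta_m=0$; in particular, $\nu$ may be any accurate instance. Every $\beta$-consistent learner satisfies
\[
\liminf_{T\to\infty}\frac{\E_\nu[\Reg(T)]}{\log T}\ \ge\ C_\beta(\nu)=\COD+\sum_{j=1}^{L-1}(1-\beta_j)S_j .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The term $S_j$ comes from an alternative instance in which the items after $j$ are more attractive and the positions after $j$ are examined less often, by the same factor. The two changes cancel under $a^*$. They also cancel when the last item of $a^*$ is replaced, which is how OD-DMED-L explores.

\begin{corollary}\label{cor:fragile}
Suppose that, for some constant $c$, a learner satisfies $\limsup_T\E[\Reg(T)]/\log T\le c\,\COD$ on every accurate instance. For every $\gamma\in(0,1)$ and $\eta>0$, there is an instance on which its expected regret is not $O(T^\gamma)$. In this instance, all displayed positions are examined, except that position $L$ is overlooked with probability less than $\eta$ when displayed.
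\end{corollary}
\begin{proof}
Fix $P_{L-1}>P_L$. As $\theta_{L-1}\downarrow\theta_L$, the term $S_{L-1}$ diverges while $\COD$ stays fixed. Choose an accurate instance with $(1-\gamma)S_{L-1}>c\,\COD$ and $1-\theta_L/\theta_{L-1}<\eta$. For $\beta=(1,\dots,1,\gamma,0)$, the proof of Theorem~\ref{thm:lower} uses only accurate instances and instances of the stated form. Regret $O(T^\gamma)$ on all of the latter would therefore contradict the hypothesis.
\end{proof}

By Theorem~3 of~\cite{YNN}, the corollary applies to OD-DMED-L for every $\alpha>0$.

\subsection{Asymptotic Upper Bound for UD-DMED}

\begin{theorem}\label{thm:upper}
For every $m\in[L]$ and $\nu\in\M_m$, UD-DMED has expected regret $O(T^{\beta_m}+\log T)$. It is therefore $\beta$-consistent. On every accurate instance,
\[
\lim_{T\to\infty}\frac{\E_\nu[\Reg(T)]}{\log T}=C_\beta(\nu).
\]
On every $\nu\in\M_m$ with $\beta_m=0$,
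\[
\limsup_{T\to\infty}\frac{\E_\nu[\Reg(T)]}{\log T}\le\overline C_\beta(\nu)\le\frac{C_\beta(\nu)}{1-\theta_k},
\qquad k:=\min\{j:\beta_j<1\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Value of the Depth Signal}

For an accurate instance $\nu$, let $\nu^\circ\in\M_{L-1}$ have the same $\theta$ and the same law of $E$, but $V\equiv L$. The users are unchanged, and the learner sees only their clicks. Among learners that are consistent on $\M_{L-1}$, the optimal coefficient on $\nu$ is $\COD+S_{L-1}$. The next theorem gives the largest possible increase on $\nu^\circ$.

\begin{theorem}\label{thm:value}
\textup{(a)} For every accurate $\nu$, UD-DMED with $\beta=(1,\dots,1,0,0)$ satisfies
\[
\limsup_{T\to\infty}\frac{\E_{\nu^\circ}[\Reg(T)]}{\log T}
\le\frac{\COD}{1-\theta_L}+\frac{S_{L-1}}{1-\theta_{L-1}}
\le\frac{\COD+S_{L-1}}{1-\theta_{L-1}}.
\]
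\textup{(b)} For every $L\ge2$ and $x,\epsilon\in(0,1)$, there is an accurate $\nu$ with $K=L+1$ and $\theta_{L-1}=x$ for which the following holds. Every learner with regret $T^{o(1)}$ on all instances that have the same $Q$ as $\nu^\circ$ satisfies
\[
\liminf_{T\to\infty}\frac{\E_{\nu^\circ}[\Reg(T)]}{\log T}\ge(1-\epsilon)\frac{\COD+S_{L-1}}{1-\theta_{L-1}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:value}.\end{proof}

\begin{remark}
Remark~1 of~\cite{YNN} compares UCB bounds with and without the depth and finds a factor $P_L^{-2}$. No such factor separates optimal learners. Since $S_{L-1}\le(\theta_{L-1}-\theta_L)/d(\theta_L,\theta_{L-1})$, the click-only coefficient is bounded uniformly over all depth distributions.
\end{remark}

\begin{corollary}\label{cor:pbm}
In the PBM with unknown nonincreasing biases, the optimal coefficient among learners with regret $T^{o(1)}$ on every PBM instance lies between
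\[
\COD+\sum_{j<L}S_j\qquad\text{and}\qquad\frac{1}{1-\theta_1}\Bigl(\COD+\sum_{j<L}S_j\Bigr).
\]
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\beta=(0,\dots,0)$. If $\nu$ is a PBM instance, then so are all the alternatives constructed in Appendix~\ref{app:lower}.
\end{proof}

\section{Numerical Examples}

We evaluate the formulas in the two synthetic environments of~\cite{YNN}; no simulation is involved. There $K=50$, $L=5$, the five largest click probabilities are $0.18,0.16,0.14,0.12,0.10$, and the reported value of $\COD$ is $218.45$. The shallow environment has $P=(1,0.55,0.30,0.15,0.08)$, and the deep one has $P=(1,0.8,0.7,0.6,0.5)$.

\begin{center}
\begin{tabular}{lccccccc}
\toprule
&$S_1$&$S_2$&$S_3$&$S_4$&$\COD+S_4$&$\COD+\sum_jS_j$&clicks only\\
\midrule
shallow&4.11&3.77&3.79&3.00&221.4&233.1&$\le246.2$\\
deep&1.57&0.85&0.87&0.89&219.3&222.6&$\le243.8$\\
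\bottomrule
\end{tabular}
\end{center}

Protection against early stopping costs less than $1.5\%$ in both environments. Dropping the depth signal altogether (last column, from Theorem~\ref{thm:value}) costs less than $13\%$, although $P_L^{-2}$ exceeds $150$ in the shallow environment. The swap terms are small here because the top items are well separated and $\COD$ sums over 45 items. They dominate when two top items are nearly tied.

\section{Conclusion}

The coefficient $\COD$ depends on the assumption that display implies examination. Relaxing this assumption one position at a time adds one explicit swap term at a time, and UD-DMED attains the resulting trade-off on every accurate instance. For users who read in order, a trusted depth saves one swap term and at most a further factor $1/(1-\theta_{L-1})$.

On inaccurate instances, we determine the coefficient only up to the factor in Theorem~\ref{thm:upper}. Our results are also asymptotic: the additive terms in the proof involve a sum over all rankings, and the double clicks used in~\eqref{eq:free} are rare when click probabilities are small. Sharp finite-time bounds remain open.

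\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $q_v=P_v-P_{v+1}$ and $\delta_u=\theta_u-\theta_{u+1}$. Then
\begin{equation}\label{eq:layers}
\Delta_a=\sum_{v=1}^Lq_v\sum_{p\le v}(\theta_p-\theta_{a_p}),
\end{equation}
and each inner sum is nonnegative. In particular, if $q_v>0$, every optimal ranking has the $v$ best items in its first $v$ positions.

Let $N_a(T)$ count the presentations of $a$ in $T$ rounds. Let $\KL_a(\nu,\nu')$ be the divergence between the laws of $(V,X)$ under $\nu$ and $\nu'$ when $a$ is presented. The first lemma is standard.

\begin{lemma}\label{lem:change}
Suppose that no ranking is optimal for both $\nu$ and $\nu'$, and that the expected regret is $O(T^{\gamma+\epsilon})$ on both for every $\epsilon>0$. Then
\[
\liminf_{T\to\infty}\frac1{\log T}\sum_a\E_\nu[N_a(T)]\,\KL_a(\nu,\nu')\ge1-\gamma .
\]
\end{lemma}
\begin{proof}
Let $c$ be the smallest positive gap of a ranking in either instance. Let $B$ be the event that rankings suboptimal for $\nu$ are presented at least $T/2$ times. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12e^{-\KL(\mathbb P,\mathbb P')}$. Together with the chain rule, it gives
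\[
\E_\nu[\Reg(T)]+\E_{\nu'}[\Reg(T)]
\ge\frac{cT}{2}\bigl(\mathbb P_\nu(B)+\mathbb P_{\nu'}(B^c)\bigr)
\ge\frac{cT}{4}\exp\Bigl(-\sum_a\E_\nu[N_a(T)]\KL_a(\nu,\nu')\Bigr).
\]
Take logarithms, divide by $\log T$, and let $T\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

For $j<L$ and $1<\lambda<1/\theta_{j+1}$, define
\[
D_j(a,\lambda):=\sum_{p:\,p\le j<a_p}P_p\,d(\theta_{a_p},\lambda\theta_{a_p})
+\sum_{p:\,a_p\le j<p}P_p\,d(\theta_{a_p},\theta_{a_p}/\lambda).
\]
Put $\lambda_j=\theta_j/\theta_{j+1}$ and $D_j(a)=D_j(a,\lambda_j)$. One ranking can be informative about many alternatives at once. The next lemma shows that its regret covers the full price of each.

\begin{lemma}\label{lem:key}
Every ranking $a$ satisfies
\[
\Delta_a\ \ge\sum_{p:\,a_p>L}P_p(\theta_L-\theta_{a_p})+\sum_{j=1}^{L-1}S_jD_j(a).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: splitting the regret.} Let
\[
M_{vu}:=\min\{u,v\}-|\{p\le v:a_p\le u\}|\ge0 .
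\]
Using $P_p=\sum_{v\ge p}q_v$ and $\max\{\theta_i,\theta_L\}=\theta_L+\sum_{u<L}\delta_u\one\{i\le u\}$, we obtain
\[
\Delta_a-\sum_{p:\,a_p>L}P_p(\theta_L-\theta_{a_p})
=\sum_{p=1}^LP_p\bigl(\theta_p-\max\{\theta_{a_p},\theta_L\}\bigr)
=\sum_{v=1}^L\sum_{u=1}^{L-1}q_v\delta_uM_{vu}.
\]
For $j<L$, let $H_j$ be the sum of the terms with $\max\{u,v\}=j$. These groups are disjoint, and the remaining terms are nonnegative. It therefore suffices to prove $S_jD_j(a)\le H_j$.

Fix $j$. Let $U=\{p\le j:a_p>j\}$ and $I=[j]\setminus\{a_1,\dots,a_j\}$, so that $|U|=|I|=M_{jj}$. For $u,v\le j$, we have $M_{vj}=|U\cap[v]|$ and $M_{ju}=|I\cap[u]|$. Hence
\begin{equation}\label{eq:hook}
H_j=q_j\delta_jM_{jj}+\delta_j\sum_{p\in U}(P_p-P_j)+q_j\sum_{i\in I}(\theta_i-\theta_j).
\end{equation}

\emph{Step 2: bounding the information.} Put $d^-=d(\theta_{j+1},\theta_j)$ and $d^+=d(\theta_j,\theta_{j+1})$. By joint convexity of $d$, the function $z\mapsto d(z,\lambda_jz)$ is convex. It is nonnegative and vanishes at $0$, so it is nondecreasing. Thus
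\[
d(\theta_i,\lambda_j\theta_i)\le d^-\qquad(i>j).
\]
The function $z\mapsto d(z,z/\lambda_j)$ is also convex. It equals $d^+$ at $\theta_j$ and $\log\lambda_j$ at $1$. The chord between these points has slope
\[
\frac{\log\lambda_j-d^+}{1-\theta_j}
=\log\frac{\theta_j(1-\theta_{j+1})}{\theta_{j+1}(1-\theta_j)}
=\frac{d^++d^-}{\delta_j}.
\]
Consequently,
\[
d(\theta_i,\theta_i/\lambda_j)\le d^++\frac{d^++d^-}{\delta_j}(\theta_i-\theta_j)\qquad(i\le j).
\]
In the second sum defining $D_j(a)$, each item belongs to $I$ and each weight is at most $P_{j+1}$. With $J:=P_jd^-+P_{j+1}d^+$, we get
\begin{equation}\label{eq:info}
D_j(a)\le JM_{jj}+d^-\sum_{p\in U}(P_p-P_j)+\frac{P_{j+1}(d^++d^-)}{\delta_j}\sum_{i\in I}(\theta_i-\theta_j).
\end{equation}

\emph{Step 3: comparing coefficients.} We have $S_j=q_j\delta_j/J$ and $J=q_jd^-+P_{j+1}(d^++d^-)$. Therefore
\[
S_jJ=q_j\delta_j,\qquad S_jd^-\le\delta_j,\qquad S_j\frac{P_{j+1}(d^++d^-)}{\delta_j}\le q_j .
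\]
Multiplying \eqref{eq:info} by $S_j$ and comparing with \eqref{eq:hook} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Alternatives for the excluded items.} Fix $i>L$. Obtain $\nu'\in\M_m$ by raising $\theta_i$ to some $z\in(\theta_L,\theta_{L-1})$. Since $q_L>0$, no ranking is optimal for both instances. Revealing $E$ cannot decrease the divergence, so
\[
\KL_a(\nu,\nu')\le\sum_pP_p\one\{a_p=i\}\,d(\theta_i,z).
\]
Apply Lemma~\ref{lem:change} with $\gamma=0$ and let $z\downarrow\theta_L$. This gives
\begin{equation}\label{eq:outside}
\liminf_{T\to\infty}\frac1{\log T}\sum_a\E_\nu[N_a(T)]\sum_pP_p\one\{a_p=i\}\ge\frac1{d(\theta_i,\theta_L)}.
\end{equation}

\emph{Alternatives for the order.} Fix $j<L$ with $q_j>0$ and $\beta_j<1$; the other indices contribute zero to the bound. Let $\lambda$ be slightly larger than $\lambda_j$, and define $\nu'$ as follows. Multiply $\theta_i$ by $\lambda$ for every $i>j$. Draw $(V,E)$ from $Q$, and then delete each position $p>j$ from $E$ independently with probability $1-1/\lambda$.

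For $\lambda$ close enough to $\lambda_j$, the new click probabilities are distinct and lie in $(0,1)$, and only items $j$ and $j+1$ change order. The new examination probabilities are $P_p$ for $p\le j$ and $P_p/\lambda$ for $p>j$. They are nonincreasing and drop strictly after position $j$. Thus $\nu'$ is an instance, and by \eqref{eq:layers} it shares no optimal ranking with $\nu$. No position in $[j]$ is deleted, so $\nu'\in\M_{\min\{j,m\}}$. Moreover, $\beta_{\min\{j,m\}}=\beta_j$ because $\beta_m=0$.

Condition on the pair $(V,E)$ before deletion. Under $\nu'$, the clicks are then independent, and $X_p$ has mean
\[
\one\{p\in E\}\,\theta_{a_p}\,\lambda^{\one\{a_p>j\}-\one\{p>j\}}.
\]
Revealing this pair shows that $\KL_a(\nu,\nu')\le D_j(a,\lambda)$. Only finitely many distinct summands occur in $D_j(\cdot,\lambda)$, and each is continuous and positive at $\lambda_j$. Hence $D_j(a,\lambda)\le(1+o(1))D_j(a)$ as $\lambda\downarrow\lambda_j$, uniformly in $a$. Lemma~\ref{lem:change} now yields
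\begin{equation}\label{eq:inside}
\liminf_{T\to\infty}\frac1{\log T}\sum_a\E_\nu[N_a(T)]D_j(a)\ge1-\beta_j .
\end{equation}

Finally, multiply the inequality of Lemma~\ref{lem:key} by $\E_\nu[N_a(T)]$, sum over $a$, and apply \eqref{eq:outside} and \eqref{eq:inside}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a challenge $(b,j,a)$, put $x=\theta_{b_j}$ and $y=\theta_{a_j}$. Let $\sigma$ and $\rho$ be the laws of $Y_j$ under $b$ and $a$, respectively. With $u=Q(V=j,\ j\in E)$ and $v=Q(\{j,j+1\}\subseteq E)$, the inclusion $E\subseteq[V]$ gives
\begin{equation}\label{eq:cells}
\sigma_1=ux,\quad \sigma_2=(P_j-u)x-vxy,\quad
\sigma_3=Q(V=j)-ux,\quad \sigma_4=P_{j+1}y-vxy .
\end{equation}
The same formulas with $x$ and $y$ exchanged give $\rho$. They also hold for $j=L$, where $u=P_L$ and $v=0$.

Given $(V,E)$, every click pattern within $E$ has positive probability under every ranking. So $\sigma$ and $\rho$ have a common support $\Omega$. Below, $r$ and $s$ denote probability vectors that vanish outside $\Omega$, as the empirical laws do almost surely. Since $h(z,z)=0$, the function $G(r,s)$ is continuous when $s$ is positive on $\Omega$. By compactness, it is uniformly continuous over all $r$ and all $s$ in a small closed neighborhood of $\sigma$.

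\begin{lemma}\label{lem:rate}
If $x>y$, then $\rho_1+\rho_2<\sigma_1+\sigma_2$ and
\[
G(\rho,\sigma)\ge P_jh(y,x)+P_{j+1}h(x,y)>0.
\]
If the instance is also accurate, then $G(\rho,\sigma)=P_jd(y,x)+P_{j+1}d(x,y)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cells}, $\sigma_1+\sigma_2-\rho_1-\rho_2=P_j(x-y)>0$. Also $\rho_k\le\sigma_k$ for $k=1,2$ and $\rho_k\ge\sigma_k$ for $k=3,4$. Thus $G(\rho,\sigma)=\sum_{k\le4}h(\rho_k,\sigma_k)$.

The function $h$ is homogeneous of degree one, and its integral form shows that $h(p-c,q-c)\ge h(p,q)$ for $0\le c\le\min\{p,q\}$. Outcomes 1, 2, and 4 therefore contribute at least $uh(y,x)$, $(P_j-u)h(y,x)$, and $P_{j+1}h(x,y)$, respectively.

On an accurate instance, $u=Q(V=j)=q_j$ and $v=P_{j+1}$. Outcomes 1 and 3 together contribute $q_jd(y,x)$. Outcomes 2 and 4 together contribute
\[
P_{j+1}(x-y)\log\frac{x(1-y)}{y(1-x)}=P_{j+1}\bigl(d(y,x)+d(x,y)\bigr).
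\]
Adding the two contributions proves the equality.
\end{proof}

\begin{lemma}\label{lem:margin}
If $x<y$, then the following holds for all sufficiently small $\eta>0$. Whenever $\|s-\sigma\|_1\le\eta$ and $r_1+r_2<s_1+s_2$,
\[
\|r-\rho\|_1>\eta\qquad\text{and}\qquad\KL(r,\rho)\ge G(r,s)+\eta .
\]
\end{lemma}
\begin{proof}
Now $\rho_k\ge\sigma_k$ for $k=1,2$ and $\rho_k\le\sigma_k$ for $k=3,4$. If the $k$th term of $G(r,\sigma)$ is nonzero, then $\sigma_k$ lies between $r_k$ and $\rho_k$. Each term of $G(r,\sigma)$ is therefore at most the corresponding term of $\KL(r,\rho)=\sum_{k\le5}h(r_k,\rho_k)$.

By \eqref{eq:cells}, $\kappa:=\min\{\rho_k-\sigma_k:k\in\{1,2\}\cap\Omega\}$ is positive. Take $\eta<\kappa/2$. Some $k\in\{1,2\}$ has $r_k<s_k$, and this $k$ belongs to $\Omega$. Put $z=\max\{r_k,\sigma_k\}$. Then $z\le\sigma_k+\eta<\rho_k-\kappa/2$, which proves the first claim.

The $k$th term of $G(r,\sigma)$ equals $h(r_k,z)$, and
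\[
h(r_k,\rho_k)-h(r_k,z)=\int_z^{\rho_k}\frac{t-r_k}{t}\,dt\ge\frac{(\rho_k-z)^2}{2}\ge\frac{\kappa^2}{8}.
\]
Hence $\KL(r,\rho)\ge G(r,\sigma)+\kappa^2/8$. For small $\eta$, uniform continuity gives $G(r,s)+\eta\le G(r,\sigma)+\kappa^2/8$ for all $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\nu\in\M_m$ and $\epsilon>0$. There are finitely many challenges, so we can choose one $\eta>0$ with the following properties.
\begin{enumerate}
\item[(i)] $\eta<|w_{b,j}|$ for all $b$ and all $j<m$. This is possible by \eqref{eq:free}.
\item[(ii)] For every challenge with $x>y$, the conditions $\|r-\rho\|_1\le\eta$ and $\|s-\sigma\|_1\le\eta$ imply $r_1+r_2<s_1+s_2$ and $G(r,s)\ge G(\rho,\sigma)/(1+\epsilon)$. This is possible by Lemma~\ref{lem:rate} and continuity.
\item[(iii)] The conclusion of Lemma~\ref{lem:margin} holds for every challenge with $x<y$.
\end{enumerate}
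We may generate the feedback in advance from independent i.i.d.\ sequences: one for the sweeps, one for each leader, and one for each challenge.

The first $T$ rounds lie within the initial sweep and the first $T$ phases. The initial sweep has regret at most $KL$. A phase has at most $2K$ rounds and regret at most $2KL$. We divide the first $T$ phases into four types.

\emph{Type 1: atypical phases.} Call a phase atypical if one of the following occurs for some challenge to its leader, with the values computed by the algorithm in that phase:
\begin{itemize}
\item $\|\hat\sigma-\sigma\|_1>\eta$ or $|\hat w-w_{b,j}|>\eta$;
\item the challenge is tested, and either $N=0$ or $\|\hat\rho-\rho\|_1>\eta$.
\end{itemize}
For a fixed leader, each sample size of $(\hat\sigma,\hat w)$ occurs in at most one phase. A fixed challenge is tested at most once with each value of $N$. By Hoeffding's inequality, the deviation probabilities are summable over the sample size. The expected number of atypical phases is therefore $O(1)$.

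\emph{Type 2: typical phases with $b\ne a^*$ and an alarm.} Each such phase ends with a sweep. Their number is thus at most the number of integers $\ell\ge1$ for which the leader after $\ell$ sweeps differs from $a^*$. Since position 1 is always examined, $\ell$ sweeps give $\ell$ independent Bernoulli$(\theta_i)$ samples for each item $i$. The $\theta_i$ are distinct, so Hoeffding's inequality again bounds the expected number by $O(1)$.

\emph{Type 3: typical phases with $b\ne a^*$ and no alarm.} Suppose that phase $n$ has this type. Some challenge $(b,j,a)$ has $x<y$, since otherwise $b$ would list the $L$ best items in order. For this challenge, $N\ge1$, because $N=0$ would trigger a test and make the phase atypical. As there is no alarm, $\hat\rho_1+\hat\rho_2<\hat\sigma_1+\hat\sigma_2$. By (iii), $\|\hat\rho-\rho\|_1>\eta$. The phase is typical, so the challenge is not tested. It follows that $NG(\hat\rho,\hat\sigma)\ge\tau$.

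If $j<m$, then (i) and \eqref{eq:free} give $\hat w<0$, so $\tau=f(n)$. If $j\ge m$, then $\beta_j\le\beta_m$. In both cases $\tau\ge(1-\beta_m)f(n)$, and (iii) yields
\[
N\,\KL(\hat\rho,\rho)\ge(1-\beta_m)f(n)+\eta N .
\]
The empirical law $\hat\rho^{(N)}$ of $N$ i.i.d.\ samples from a law $\rho$ on five points satisfies
\[
\mathbb P\{\KL(\hat\rho^{(N)},\rho)\ge z\}\le(N+1)^5e^{-Nz}
\]
by the method of types \cite[Theorem~11.2.1]{CT}. Take a union bound over all $N\ge1$ and all challenges with $x<y$. Since $\sum_N(N+1)^5e^{-\eta N}<\infty$, phase $n$ has Type 3 with probability $O(e^{-(1-\beta_m)f(n)})$. The sum over $n\le T$ is $O(T^{\beta_m})$. This includes $\beta_m=0$, because $e^{-f(n)}=1/(n\log^2(n+2))$ is summable.

\emph{Type 4: typical phases with $b=a^*$.} Every challenge has $x>y$. A challenge that raises an alarm is tested, so typicality and (ii) rule out alarms. Regret therefore comes only from tests. A test costs $\Delta_a=q_j(x-y)$, and by (ii) it requires
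\[
1\le N<\frac{(1+\epsilon)\tau}{G(\rho,\sigma)}.
\]
Each value of $N$ is used at most once, and $\tau\le f(T)$. These phases contribute $O(\log T)$ in total, which proves the bound $O(T^{\beta_m}+\log T)$.

Now suppose that $\beta_m=0$. In a Type 4 phase $n$, we have $\tau=(1-\beta_j)f(n)$. For $j<m$, this holds because (i) and \eqref{eq:free} give $\hat w>0$. For $j\ge m$, it holds because $\beta_j=0$. Hence
\[
\E_\nu[\Reg(T)]\le(1+\epsilon)f(T)\sum_{(a^*,j,a)}(1-\beta_j)\frac{q_j(x-y)}{G(\rho,\sigma)}+O(1),
\]
where the sum runs over the challenges to $a^*$. The swaps have $(x,y)=(\theta_j,\theta_{j+1})$. The replacements have $(x,y)=(\theta_L,\theta_i)$ with $i>L$, and $q_L=P_L$. By Lemma~\ref{lem:rate}, the sum is at most $\overline C_\beta(\nu)$, and it equals $C_\beta(\nu)$ if $\nu$ is accurate.

Divide by $\log T$, and let $T\to\infty$ and then $\epsilon\downarrow0$. On accurate instances, Theorem~\ref{thm:lower} supplies the matching lower limit. The inequality $\overline C_\beta\le C_\beta/(1-\theta_k)$ follows by applying \eqref{eq:integral} to each term.
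\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\begin{proof}
For (a), apply Theorem~\ref{thm:upper} to $\nu^\circ\in\M_{L-1}$ and bound each term of $\overline C_\beta$ by \eqref{eq:integral}.

For (b), take $P_1=\dots=P_{L-1}=1$ and $P_L=p\in(0,1)$. Fix $\theta_1>\dots>\theta_{L-1}=x>\theta_L=y$, and put $\theta_K=y-\delta$ for small $\delta>0$. Under $\nu^\circ$, the depth is constant, the clicks are independent, and $X_L$ has mean $p\theta_{a_L}$. Obtain $\nu'$ from $\nu^\circ$ by raising $\theta_K$ to $y+\delta^2<x$. The two instances have the same $Q$ and no common optimal ranking.

We compare regret and information as $\delta\downarrow0$, using \eqref{eq:layers} for the regret.
\begin{itemize}
\item If $a$ omits item $K$, then $\KL_a(\nu^\circ,\nu')=0$.
\item If $a$ places item $K$ before position $L$, then $\Delta_a\ge(1-p)(x-y)$ and $\KL_a(\nu^\circ,\nu')=O(\delta^2)$.
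\item If $a_L=K$, then $\Delta_a\ge p\delta$ and
\[
\KL_a(\nu^\circ,\nu')=d\bigl(p(y-\delta),\,p(y+\delta^2)\bigr)=(1+o(1))\frac{p\delta^2}{2y(1-py)}.
\]
\end{itemize}
Thus, uniformly in $a$,
\[
\Delta_a\ge(1-o(1))\frac{2y(1-py)}{\delta}\,\KL_a(\nu^\circ,\nu').
\]
By Lemma~\ref{lem:change} with $\gamma=0$, the lower limit in (b) is at least $(1-o(1))\,2y(1-py)/\delta$, where the $o(1)$ term does not depend on the learner. Since $S_{L-1}$ does not depend on $\delta$,
\[
\COD+S_{L-1}=(1+o(1))\frac{2y(1-y)}{\delta}.
\]
The ratio of the two expressions tends to $(1-py)/(1-y)$. Choose $y$ close to $x$ and $p$ close to $0$, so that this limit exceeds $(1-\epsilon)/(1-x)$. Then take $\delta$ sufficiently small.
\end{proof}

\end{document}
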